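\documentclass[12pt]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Lower bounds for event-triggered predictors\\ that integrate unsent control values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study event-triggered predictor-based control of a single-input linear plant with growth rate $a>0$ over a network with a transport delay $r$ and a delay uncertainty $\mu_M$. For $\mu_M>0$, Selivanov and Fridman feed the predictor with all computed control values, sent or not. We show what this choice costs, as $r\to\infty$, under every deterministic causal triggering rule that keeps the control signals bounded. With a fixed sampling period, a bounded disturbance, and at most a fraction $f<1$ of the samples sent, the worst-case state is at least $e^{(\lceil1/f\rceil a-o(1))r}$ for every stabilizing gain. The exponent is exact if $1/f$ is not an integer and $\mu_M$ is small enough. With continuous measurements and a fixed gain, a scalar plant without disturbances needs at least $c\,e^{ar}/(r+\ln(1/\mu_M))$ packets per second. At a bounded packet rate its tolerable uncertainty is therefore doubly exponentially small. A similar bound, which also involves the input amplitude, holds for disturbed plants with a simple dominant eigenvalue. A predictor fed with the sent values has none of these limitations. We illustrate the bounds on an inverted pendulum on a cart.
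\end{abstract}

\section{Introduction}
In networked control systems (NCSs), large transport delays can be compensated by a predictor \cite{Artstein,KK12}, and the number of transmissions can be reduced by event-triggering \cite{Tabuada}. When the two are combined, the predictor may integrate either the control values that were \textit{sent} or all values that were \textit{computed}. Selivanov and Fridman \cite{SF} use the first model for a known controller-to-actuators delay. For an uncertain delay they recommend the second one, since it leaves one triggering error in the closed loop instead of three. In this paper we find how far the results for the second model can be improved by a better analysis or a better triggering rule.

The works \cite{SF,SFobs,Nozari} give \textit{sufficient} conditions for particular rules. \textit{Necessary} conditions come from data-rate theorems \cite{TM,NE} and their versions for event-triggering \cite{TC}, unknown delays \cite{Khojasteh}, and uncertain actuation \cite{RS}. They are expressed through the unstable eigenvalues of the plant and do not distinguish between predictor models. It is also known that agreement between the predicted and applied inputs is useful for robustness \cite{Findeisen}, and that a predictor can be unstable on its own, which makes its implementation by quadrature unsafe \cite{EDR,MDS}. We show that this internal instability has to be paid for with packets. We are not aware of earlier lower bounds of this kind.

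First we consider sampled measurements and a bounded disturbance. Let $a>0$ be the growth rate of a single-input plant and $r$ be the transport delay. If at most a fraction $f<1$ of the samples is sent and the control signals stay bounded, the disturbance gain is at least $e^{(\lceil1/f\rceil a-o(1))r}$ for every rule and every stabilizing gain. For non-integer $1/f$ and a small enough delay uncertainty, a periodic rule attains this exponent. Thus skipping any fixed fraction of the packets at least doubles the exponent, whereas with the sent values in the predictor it costs a constant factor.

Then we consider continuous measurements and a fixed gain. For a plant with a simple dominant eigenvalue, the real parts of the unstable roots of the predictor add up to at least a multiple of $e^{ar}$. Under a disturbance and a bound on the input, this yields a lower bound on the packet rate. For a scalar plant we obtain such a bound in exactly the setting of \cite{SF}, with no disturbance and no restriction on the overshoot. If the delay uncertainty is a small multiple of $e^{-ar}$, the least packet rate of this plant lies between $c\,e^{ar}/r$ and $Ce^{ar}$. With the sent values in the predictor, a rate independent of $r$ is enough.

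Finally, we evaluate the bounds for the inverted pendulum of \cite{SF}.

\section{Networked control with two predictor models}\label{sec:model}
The plant is
\begin{equation}\label{plant}
\dot x(t)=Ax(t)+B\bigl(p(t)+w(t)\bigr),\quad t\ge0,
\end{equation}
where $x\in\R^n$, $p\in\R$ is the actuator output, and $w$ is a disturbance with $|w(t)|\le1$. The pair $(A,B)$ is controllable, and the largest real part $a$ of the eigenvalues of $A$ is positive. Packets are sent at instants $0\le\xi_0<\xi_1<\ldots$, finitely many on each bounded interval, and arrive at
\begin{equation}\label{delays}
t_k=\xi_k+r+\mu_k,\qquad0\le\mu_k\le\mu_M,\qquad t_k\le t_{k+1}.
\end{equation}
The delay $r$ is known and the $\mu_k$ are not. The signal $p$ is zero before $t_0$ and equals the value of the $k$th packet on $[t_k,t_{k+1})$. The predictor is
\begin{equation}\label{pred}
z(t)\triangleq e^{Ar}x(t)+\int_{t-r}^te^{A(t-\theta)}Bv(\theta)\,d\theta,
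\end{equation}
with $v(\theta)=0$ for $\theta<0$. The computed control is
\begin{align}
u(t)&=Kz(kh),\quad t\in[kh,(k+1)h)&&\text{(sampled measurements)},\label{sampled}\\
u(t)&=Kz(t),\quad t\ge0&&\text{(continuous measurements)}.\label{continuous}
\end{align}
In the first case $\xi_k\in h\Z_+$. The \textit{computed-value predictor} has $v=u$. In the \textit{sent-value predictor}, $v(t)$ is the last value sent by time $t$. For either model, with the residual $\rho(t)\triangleq p(t)+w(t)-v(t-r)$, we have
\begin{align}
\dot z(t)&=Az(t)+Bv(t)+e^{Ar}B\rho(t),\label{zsys}\\
x(t+r)&=z(t)+\int_t^{t+r}e^{A(t+r-\theta)}B\rho(\theta)\,d\theta.\label{xz}
\end{align}

A \textit{rule} is any deterministic map that decides from $x|_{[0,t]}$ whether a packet is sent at time $t$. It may depend on all parameters of the problem. In our upper bounds the $k$th packet carries $u(\xi_k)$. The lower bounds hold even if the rule also chooses the value of the packet from $x|_{[0,t]}$.

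A \textit{run} is a closed-loop solution for some disturbance and some delays satisfying \eqref{delays}. It is \textit{bounded} if $u$ and $p$ are bounded on $[0,\infty)$, by a constant that may depend on the run. Its \textit{packet rate} is
\begin{equation*}
R\triangleq\limsup_{T\to\infty}\frac{\#\{k:\xi_k\le T\}}{T}.
\end{equation*}
We write $W\triangleq\|e^{Ar}\|=e^{(a+o(1))r}$. Positive constants $c$, $C$ do not depend on $r$, $\mu_M$, or the rule, and may change from line to line.

\begin{rem}
Theorems~1 and~2 of \cite{SF} concern the computed-value predictor with \eqref{sampled} and \eqref{continuous}, respectively, and $w=0$. A packet is sent there when the relative change of $u$ exceeds a threshold. The two networks of \cite{SF} reduce to our model, with $r=r_0+r_1$, when the sampling is periodic and the sensors-to-controller delay equals $r_0$. This case is admissible in \cite{SF}, so our lower bounds apply there. The conditions of \cite{SF} make $z$ decay, hence they imply that the runs are bounded.
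\end{rem}

Define $F\triangleq e^{Ah}$ and $b\triangleq\int_0^he^{A\theta}B\,d\theta$. Our benchmark is the following routine small-gain estimate (cf.\ \cite{KK12,KK13}).

\begin{prop}\label{prop:sent}
Fix $h>0$ and $K$ such that $F+bK$ is nilpotent, and let every value \eqref{sampled} be sent. If $\mu_M\le c/W$, then $\sup_t|x(t)|\le CW$ for all runs with $x(0)=0$, and the closed loop with $w=0$ is exponentially stable.
\end{prop}
{\em Proof:} see Appendix~\ref{app:upper}.

A sent-value predictor that transmits every $M$th sample is the loop of Proposition~\ref{prop:sent} with $Mh$ in place of $h$. If $(F,b)$ is controllable, the period $Mh$ is non-pathological for all large primes $M$, so a suitable $K$ exists. Hence this predictor attains the disturbance gain $O(W)$ while sending an arbitrarily small fixed fraction of the samples. \textit{From now on $v=u$.}

\section{Lower bound for sampled measurements}
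Fix $h>0$ such that $(F,b)$ is controllable, and let $r=Nh$ with an integer $N$. We call $K$ \textit{stabilizing} if $F+bK$ is a Schur matrix. The fraction of the samples that are sent is $Rh$.

\begin{thm}[Sampled measurements]\label{th:1}
Consider \eqref{plant}--\eqref{sampled} with $v=u$ and $x(0)=0$. Let $L\ge2$ be an integer.

\textup{(i)} For every $0<f<1/(L-1)$ there are $C$ and $N_0$, depending only on $A,B,h,L,f$, with the following property. Let $N\ge N_0$, and take any stabilizing $K$ and any rule for which all runs with $\mu_k\equiv0$ are bounded and have $Rh\le f$. Then one of these runs satisfies
\begin{equation*}
\sup_t|x(t)|\ge N^{-C}e^{Lar}.
\end{equation*}

\textup{(ii)} Let $F+bK$ be nilpotent and $\mu_M\le cW^{-L}$. Under the periodic rule that skips $(L-1)N$ samples and sends the next $N+n+1$, all runs satisfy
\begin{equation*}
\sup_t\bigl(|x(t)|+|u(t)|\bigr)\le CW^L.
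\end{equation*}
\end{thm}
{\em Proof:} see Appendix~\ref{app:th1} for (i) and Appendix~\ref{app:upper} for (ii).

Let $\Gamma(r,f)$ be the infimum of the worst-case value of $\sup_t|x(t)|$, with $x(0)=0$, over all stabilizing gains and all rules whose runs are bounded and have $Rh\le f$. The rule in (ii) has $Rh\to1/L$ as $N\to\infty$. Taking $L=\lceil1/f\rceil$ in both parts gives the exact exponent.

\begin{cor}\label{cor:1}
If $0<f<1$, $1/f\notin\Z$, and $0\le\mu_M\le cW^{-\lceil1/f\rceil}$, then
\begin{equation*}
\lim_{N\to\infty}\frac{\ln\Gamma(r,f)}{r}=a\left\lceil\frac1f\right\rceil.
\end{equation*}
\end{cor}

\begin{rem}
The exponent is a multiple of $a$ for the following reason. During one delay period the disturbance puts $N$ independent numbers into the memory of the predictor. By \eqref{zsys}, whatever is computed but not applied returns after $r$ seconds multiplied by $e^{Ar}$. A packet removes at most one of these $N$ directions. So some of them survive $\lceil1/f\rceil$ multiplications.
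\end{rem}

\section{Lower bounds for continuous measurements}
Now consider \eqref{continuous} with a fixed $K$ such that $A_K\triangleq A+BK$ is Hurwitz. Define
\begin{equation*}
G(s)\triangleq K(sI-A_K)^{-1}e^{Ar}B,\qquad\beta\triangleq|Ke^{Ar}B|.
\end{equation*}
For a bounded run let $U$ and $Y$ be the Laplace transforms of $u$ and $y\triangleq p+w$. By \eqref{zsys},
\begin{equation}\label{laplace}
\bigl(1+G(s)e^{-sr}\bigr)U(s)=G(s)Y(s)+K(sI-A_K)^{-1}z(0),\quad\re s>0.
\end{equation}
Every unstable root of $1+G(s)e^{-sr}$ therefore imposes a condition on the plant input. Apart from the eigenvalues of $A$, these are the roots of $1-K\int_0^re^{(A-sI)\theta}B\,d\theta$, that is, the modes of the controller itself. Fast periodic transmission keeps all of them bounded.

\begin{prop}\label{prop:fast}
If $\xi_k=kh$ and $h+\mu_M\le c/W$, then all runs of \eqref{plant}--\eqref{pred}, \eqref{continuous} with $v=u$ are bounded. Those with $x(0)=0$ satisfy $|p(t)|\le CW$.
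\end{prop}
{\em Proof:} see Appendix~\ref{app:upper}.

Suppose that $a$ is a \textit{simple dominant eigenvalue}: it is a simple eigenvalue of $A$, and all others have smaller real parts. Its left eigenvector is not orthogonal to $B$, by controllability. Its right eigenvector is not annihilated by $K$, since $A_K$ is Hurwitz. Hence both $\beta$ and $W$ lie between $c\,e^{ar}$ and $Ce^{ar}$ for large $r$.

\begin{thm}[Continuous measurements]\label{th:2}
Let $a$ be a simple dominant eigenvalue, $\varepsilon\in(0,1)$, and $r\ge r_*(A,B,K,\varepsilon)$. Let $0<\mu_M\le1$ and $\bar p\ge1$. Take any rule for which all runs of \eqref{plant}--\eqref{pred}, \eqref{continuous} with $v=u$ and $x(0)=0$ are bounded and satisfy $|p(t)|\le\bar p$. Then one of these runs has
\begin{equation*}
R\ge\frac{(1-\varepsilon)\beta}{\pi\ln(3\bar p/\mu_M)}.
\end{equation*}
\end{thm}
{\em Proof:} see Appendix~\ref{app:th2}.

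Theorem~\ref{th:2} uses the disturbance to excite the modes of the controller. For a scalar plant we show that the delay uncertainty alone is enough. Let
\begin{equation}\label{scalar}
A=a>0,\quad B=1,\quad K=-(a+\kappa),\quad\kappa>0,\quad w=0.
\end{equation}
Then $\beta=(a+\kappa)e^{ar}$, and \eqref{laplace} becomes
\begin{equation}\label{D}
D(s)U(s)=-\beta\bigl(x(0)+Y(s)\bigr),\qquad D(s)\triangleq s+\kappa-\beta e^{-sr}.
\end{equation}
Let $X$ be the space of real linear combinations of $\re e^{-st}$ and $\im e^{-st}$, where $D(s)=0$ and $\re s>0$. It is invariant under time shifts. If $p$ has jumps $\Delta_k$ at the instants $t_k$, then $sY(s)=\sum_k\Delta_ke^{-st_k}$. So every bounded run satisfies
\begin{equation}\label{moment}
\sum_k\Delta_k\varphi(t_k)=\dot\varphi(0)x(0),\quad\varphi\in X,
\end{equation}
provided that the number of jumps grows at most linearly in time, as it will below. The next lemma shows that fewer than about $\beta r/(6\pi)$ jumps cannot satisfy \eqref{moment} with $x(0)\ne0$, wherever they are placed.

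\begin{lem}\label{lem:1}
There are $C_1,r_*>0$, depending only on $a$ and $\kappa$, such that the following holds for $r\ge r_*$ and $J\triangleq\lfloor\beta r/(6\pi)\rfloor$. For every set of at most $J-1$ points of $[r,\infty)$, some $\varphi\in X$ vanishes on this set and satisfies
\begin{equation*}
\dot\varphi(0)=1,\qquad|\varphi(t)|+|\ddot\varphi(t)|\le e^{C_1r-t/r},\quad t\ge0.
\end{equation*}
\end{lem}
{\em Proof:} see Appendix~\ref{app:lem}.

\begin{thm}[Scalar plant without disturbances]\label{th:3}
Consider \eqref{plant}--\eqref{pred}, \eqref{continuous}, \eqref{scalar} with $v=u$, a given $x(0)\ne0$, and any rule. There are $C,r_*>0$, depending only on $a$ and $\kappa$, such that for $r\ge r_*$ the following holds.

\textup{(i)} If $0<\mu_M\le1$ and all runs are bounded, then one of them has
\begin{equation*}
R\ge\frac{\beta}{160\bigl(\ln(1/\mu_M)+Cr\bigr)}.
\end{equation*}

\textup{(ii)} For any $\mu_M\ge0$, every bounded run with $\xi_{k+1}-\xi_k\ge h\ge1/\beta$ satisfies
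\begin{equation*}
\sup_t|p(t)|\ge|x(0)|\exp\left(\frac{\beta h}{20}-Cr\right).
\end{equation*}
\end{thm}
{\em Proof:} see Appendix~\ref{app:th3}.

\begin{rem}
The switching rule of \cite{SF,SFsw} waits $h$ seconds after each packet, so $R\le1/h$. By (i), it can stabilize \eqref{scalar} with the computed-value predictor only if
\begin{equation*}
\mu_M\le\exp\left(Cr-\frac{(a+\kappa)h}{160}\,e^{ar}\right).
\end{equation*}
This holds for every threshold, and no Lyapunov--Krasovskii functional can certify more. By Proposition~\ref{prop:sent}, the sent-value predictor with a deadbeat gain tolerates $\mu_M=c\,e^{-ar}$ at the same packet rate $1/h$.
\end{rem}

\begin{rem}
Let $\mu_M=c\,e^{-ar}$ with a small $c$. By Theorem~\ref{th:3}(i) and Proposition~\ref{prop:fast}, the least worst-case packet rate that keeps the runs of \eqref{scalar} bounded lies between $c\,e^{ar}/r$ and $Ce^{ar}$. The same bounds hold in the setting of Theorem~\ref{th:2} when $CW\le\bar p\le e^{O(r)}$.
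\end{rem}

\section{Example: the pendulum on a cart}
The pendulum of \cite{SF} has
\begin{equation*}
A=\begin{bmatrix}0&1&0&0\\0&0&-1&0\\0&0&0&1\\0&0&10/3&0\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1/10\\0\\-1/30\end{bmatrix}.
\end{equation*}
Its eigenvalues are $0$, $0$, and $\pm a$ with $a=\sqrt{10/3}\approx1.83$. So $a$ is a simple dominant eigenvalue, and $(F,b)$ is controllable for every $h$.

For sampled measurements, Table~\ref{tab} lists the exponents given by Corollary~\ref{cor:1} and Proposition~\ref{prop:sent}. The last column is the fraction sent in the two-network simulation of \cite{SF}. Keeping this fraction for all disturbances raises the disturbance gain, on the exponential scale, to its sixth power.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c|c}
Fraction $f$ of sent samples&$1$&$(1/2,1)$&$(1/3,1/2)$&$116/635$\\\hline
Computed-value predictor&$1.83$&$3.65$&$5.48$&$10.95$\\
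Sent-value predictor&$1.83$&$1.83$&$1.83$&$1.83$
\end{tabular}
\caption{Growth exponent in $r$ of the best disturbance gain (small $\mu_M$)}\label{tab}
\end{table}

For continuous measurements and the gain $K=[2,12,378,210]$ of \cite{SF},
\begin{equation*}
\beta=6.88\cosh ar+\frac{12.58}{a}\sinh ar-0.18r-1.08.
\end{equation*}
This gives $\beta\approx8.8$, $41$, $264$, $1645$ for $r=0.2$, $1$, $2$, $3$. The waiting time $h=0.105$ certified in \cite{SF} for $r=0.2$ is close to $1/\beta\approx0.114$. By Theorem~\ref{th:2}, for large $r$ no rule can guarantee an average interval between packets longer than $(\pi+o(1))\ln(3\bar p/\mu_M)/\beta$. Our bounds are asymptotic in $r$ and do not conflict with the savings observed in \cite{SF} for short delays.

\section{Conclusions}
We obtained lower bounds for single-input NCSs whose predictor integrates unsent control values, valid for all deterministic causal rules with bounded runs. For sampled measurements we found the exact growth exponent of the disturbance gain when $1/f$ is not an integer and the delay uncertainty is small. For continuous measurements we located the least packet rate within a factor of order $r$, for scalar plants and for disturbed plants with a simple dominant eigenvalue and an exponential input bound, when $\mu_M$ is a small multiple of $e^{-ar}$. These results favor the sent-value predictor for long delays, including uncertain ones. We have not closed the factor $r$, nor extended Theorem~\ref{th:3} to plants of higher order.

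\appendix
\section{Proofs of the upper bounds}\label{app:upper}
For sampled measurements write $z_k=z(kh)$, $u_k=Kz_k$, and $m_k=\int_{kh}^{(k+1)h}|\rho(t)|\,dt$. Sequences are zero for negative indices. By \eqref{zsys}, $|z_{k+1}-(F+bK)z_k|\le CWm_k$. If $F+bK$ is nilpotent, this gives
\begin{equation}\label{A1}
|z_k|\le CW\max_{k-n\le i<k}m_i
\end{equation}
for $k\ge n$, and for all $k$ if $x(0)=0$. The Jordan form of $A$ shows that $\|e^{A\theta}\|\le CWe^{-a(r-\theta)}$ on $[0,r]$. So for $x(0)=0$, \eqref{zsys}, \eqref{xz}, and \eqref{A1} yield
\begin{equation}\label{A2}
\sup_t|x(t)|\le CW\sup_km_k.
\end{equation}
We take $c$ so small that $\mu_M\le h$.

\medskip\noindent\textit{Proposition~\ref{prop:sent}.}
The difference $p(t)-v(t-r)$ equals $u_{i-1}-u_i$ on $[ih+r,t_i)$ and is zero elsewhere. Hence
\begin{equation*}
m_k\le h\sup|w|+4\mu_M\max_{k-r/h-2\le i\le k}|u_i|.
\end{equation*}
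For $\mu_M\le c/W$, \eqref{A1} now gives
\begin{equation*}
|z_k|\le CW\sup|w|+\tfrac12\max_{k-r/h-n-2\le i<k}|z_i|.
\end{equation*}
If $x(0)=0$, then $|z_k|\le CW$ and $m_k\le C$, and \eqref{A2} applies. If $w=0$, then $z_k$ and $m_k$ decay exponentially, and so does $x$ by \eqref{xz}.

\medskip\noindent\textit{Theorem~\ref{th:1}\textup{(ii)}.}
Let $\hat u_k$ be the last value sent by time $kh$, and $e_k=\hat u_k-u_k$. Then
\begin{equation}\label{A3}
m_k\le h+h|e_{k-N}|+\mu_M|\hat u_{k-N}-\hat u_{k-N-1}|.
\end{equation}
As long as the last term is at most $h$, \eqref{A1} implies
\begin{equation}\label{A4}
|u_k|\le CW\Bigl(1+\max_{k-N-n\le i<k-N}|e_i|\Bigr).
\end{equation}
Count the samples from the start of a silent phase. We have $e_i=0$ for $-N-n-1\le i<0$. Hence $|u_k|\le CW$ for $-1\le k<N$, which includes the held value $u_{-1}$. Applying \eqref{A4} repeatedly, we get $|u_k|+|e_k|\le CW^j$ for $0\le k<jN$ and $j=1,\ldots,L-1$. In the rest of the period $e_k=0$. Thus $|e_k|\le CW^{L-1}$ and $|u_k|\le CW^L$, with the same constants in every period.

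The last term of \eqref{A3} involves only earlier values of $u$. By induction on $k$, it never exceeds $h$ if $\mu_M\le cW^{-L}$. Therefore $m_k\le CW^{L-1}$, and \eqref{A2} completes the proof.

\medskip\noindent\textit{Proposition~\ref{prop:fast}.}
Let $S(t)$ be the essential supremum of $|u|+|\dot u|$ on $(0,t)$. Since $A_K$ is Hurwitz, \eqref{zsys} gives $S(t)\le C|z(0)|+CW\sup_{[0,t]}|\rho|$. For $t\in[t_k,t_{k+1})$ we have $0\le t-r-\xi_k\le h+\mu_M$. Including the times before $t_0$, we obtain $|\rho(t)|\le1+|u(0)|+(h+\mu_M)S(t)$. If $h+\mu_M\le c/W$, it follows that $S(t)\le CW(1+|z(0)|)$ for all $t$.\hfill$\square$

\section{Proof of Theorem~\ref{th:1}(i)}\label{app:th1}
Here constants depend only on $A,B,h,L,f$, and $N$ is large. Let $\mu_k\equiv0$ and $w(t)=w_k$ on $[kh,(k+1)h)$. With $x_k=x(kh)$, $F_K=F+bK$, and $y_k=\hat u_{k-N}+w_k$, we have
\begin{equation}\label{B0}
x_{k+1}=Fx_k+by_k,\qquad z_{k+1}=F_Kz_k+F^Nb\,(y_k-u_{k-N}).
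\end{equation}
Identify a sequence $u$ with the series $\sum_{k\ge0}u_k\zeta^k$. Then
\begin{equation}\label{B1}
(d+\zeta^Nq)\,u=q\,y,
\end{equation}
where $d=\det(I-\zeta F_K)$ and $q=d\cdot\zeta K(I-\zeta F_K)^{-1}F^Nb$ are real polynomials of degree at most $n$. Since $F_K$ is Schur, the coefficients of $d$ have $\ell_1$ norm at most $2^n$, and the $k$th coefficient of $1/d$ is at most $(k+1)^n$ in modulus.

\medskip\noindent\textit{I. The polynomial $q$ is large for every gain.}
Let $\lambda$ be an eigenvalue of $A$ with $\re\lambda=a$, and $\zeta_0=e^{-\lambda h}$. By controllability, some row $\ell$ satisfies $\ell F=\zeta_0^{-1}\ell$ and $\ell b=1$. Then $\ell(I-\zeta_0F_K)=-\zeta_0K$, so $q(\zeta_0)=-d(\zeta_0)\zeta_0^{-N}$. The $\ell_1$ norm $Q$ of the coefficients of $q$ therefore satisfies
\begin{equation}\label{B2}
Q\ge(1-e^{-ah})^ne^{ar}.
\end{equation}
Call $(\zeta-\zeta_i)/\max\{1,|\zeta_i|\}$ a \textit{normalized factor}. The polynomial $q$ is a product of at most $n$ normalized factors and a constant of modulus at least $2^{-n}Q$.

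\medskip\noindent\textit{II. The plant state bounds a filtered control.}
Choose $\gamma\in[1-2/N,1-1/N]$ at distance at least $1/(3nN)$ from the moduli of all roots of $q$. On the circle $|\zeta|=\gamma$ we have $|q|\ge(6nN)^{-n}Q$ and $|\zeta^N|\ge1/16$. By \eqref{B2}, $|\zeta^Nq|\ge2|d|$ there. By Rouch\'e's theorem, $d+\zeta^Nq$ has at least $N$ roots inside the circle, and hence at most $n$ outside. Let $g$ be the product of the normalized factors of the outside roots. It is a real polynomial.

The function $\Phi=gq/(d+\zeta^Nq)$ is analytic for $|\zeta|\ge\gamma$, including infinity, and $|\Phi|\le2^{n+5}$ on the circle. So $\Phi=\sum_{i\ge0}\Phi_i\zeta^{-i}$ with $|\Phi_i|\le2^{n+5}\gamma^i$. In a bounded run, $u$ and $y$ converge in the unit disc, and \eqref{B1} gives $gu=\Phi y$ for $\gamma<|\zeta|<1$. Comparing coefficients and using \eqref{B0}, we find
\begin{equation}\label{B3}
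|(gu)_k|=\Bigl|\sum_{i\ge0}\Phi_iy_{k+i}\Bigr|\le CN\sup_t|x(t)|,\quad k\ge0.
\end{equation}

\medskip\noindent\textit{III. Singular values.}
Let $Z$ be the $N\times N$ lower shift matrix and $\mathcal T=g(Z)q(Z)^Ld(Z)^{-L}$. A normalized factor has the form $c_0+c_1\zeta$ with $\max\{|c_0|,|c_1|\}=1$. For every vector $\eta$ whose last entry is zero,
\begin{equation*}
|(c_0I+c_1Z)\eta|\ge|\eta|/N.
\end{equation*}
If $|c_0|=1$, this follows from the finite Neumann series. If $|c_1|=1$, apply the same series to $Z^T(c_0I+c_1Z)\eta=(c_1I+c_0Z^T)\eta$.

The polynomial $gq^L$ has at most $n(L+1)$ normalized factors, and $\|d(Z)\|\le2^n$. So on a subspace of codimension at most $n(L+1)$ we have $|\mathcal T\eta|\ge\tau|\eta|$, where $\tau=N^{-C}Q^L$. Hence all but at most $n(L+1)$ singular values of the real matrix $\mathcal T$ are at least $\tau$.

\medskip\noindent\textit{IV. The disturbance.}
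Choose $\varepsilon>0$ with $(1-2\varepsilon)/(L-1)>f$. Split time into blocks of $(L-1)N$ samples. Suppose that $w$ has been chosen before some block, and count the samples from the start of this block. Compare the run with the solution of \eqref{B0} that has the same past but no further disturbance and no further packets. By \eqref{B1}, the difference of the two sequences $u$ is
\begin{equation*}
\sum_{j\ge1}(-\zeta^N)^{j-1}\Bigl(\frac qd\Bigr)^j\Bigl(\sum_{k\ge0}w_k\zeta^k+\sum_i\Delta_i\frac{\zeta^{N+i}}{1-\zeta}\Bigr),
\end{equation*}
where $i\ge0$ ranges over the sent samples and $\Delta_i=\hat u_i-\hat u_{i-1}$.

Let $\mathbf u\in\R^N$ consist of the entries $(gu)_k$ with $(L-1)N\le k<LN$. It is affected only by the terms with $j\le L$ and by the set $S$ of samples sent within the block. Thus
\begin{equation}\label{B4}
\mathbf u\in\mathbf c+(-1)^{L-1}\mathcal T\mathbf w+\mathbf e+V_S.
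\end{equation}
Here $\mathbf w=(w_0,\ldots,w_{N-1})^T$, and $\mathbf c$ is fixed by the past. The subspace $V_S$ is spanned by the responses to the packets, so it is determined by $S$ and $\dim V_S\le|S|$. The vector $\mathbf e$ collects the disturbance terms with $j<L$. It satisfies $|\mathbf e|\le N^CQ^{L-1}$ for all $|w_k|\le1$, including those of the next block.

Fix $S$ with $|S|\le(1-2\varepsilon)N$, and define $\delta$ by $(2\delta)^\varepsilon=2^{-L}$. Call $\mathbf w$ in the Euclidean unit ball \textit{bad for $S$} if $\mathbf c+(-1)^{L-1}\mathcal T\mathbf w$ is within $\delta\tau$ of $V_S$. By III, there is a subspace $E\perp V_S$ of dimension $m\ge\varepsilon N$ on which $|\mathcal T^T\eta|\ge\tau|\eta|$. If $\mathbf w$ and $\mathbf w'$ are both bad, then
\begin{equation*}
|(\mathcal T^T\eta)^T(\mathbf w-\mathbf w')|\le2\delta\tau|\eta|\le2\delta|\mathcal T^T\eta|,\quad\eta\in E.
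\end{equation*}
So the projection of the bad set onto the $m$-dimensional space $\mathcal T^TE$ has diameter at most $2\delta$. The product of the unit balls of $\R^m$ and $\R^{N-m}$ lies in the ball of radius $\sqrt2$. Hence the bad set fills at most a fraction $(2\delta)^m2^{N/2}\le2^{N/2-LN}$ of the unit ball.

There are at most $2^{(L-1)N}$ sets $S$, so some $\mathbf w$ is bad for none of them. Use this $\mathbf w$, set $w_k=0$ in the rest of the block, and repeat in every block. The resulting run has $Rh\le f$, so one of its blocks has $|S|\le(1-2\varepsilon)N$. For this block, \eqref{B2} and \eqref{B4} give
\begin{equation*}
|\mathbf u|\ge\delta\tau-N^CQ^{L-1}\ge\delta\tau/2.
\end{equation*}
By \eqref{B2} and \eqref{B3}, $\sup_t|x(t)|\ge N^{-C}e^{Lar}$.\hfill$\square$

\section{Proof of Theorem~\ref{th:2}}\label{app:th2}
\textit{I. Unstable roots.}
Fix a small $\delta>0$. Since $W\le C\beta$, we have $G(s)=Ke^{Ar}B\,s^{-1}(1+O(1/|s|))$ for large $|s|$, uniformly in large $r$. Consider the frequencies $\omega_j\in[\delta\beta,(1-\delta)\beta]$ for which $-Ke^{Ar}B\,e^{-\ii\omega_jr}/(\ii\omega_j)$ is real and positive. They are spaced by $2\pi/r$. For
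\begin{equation*}
s=\ii\omega_j+\frac{\ln(\beta/\omega_j)+\eta}{r},\qquad|\eta|\le\frac\delta2,
\end{equation*}
we have $1+G(s)e^{-sr}=1-e^{-\eta}+o(1)$ as $r\to\infty$, uniformly in $j$ and $\eta$. By Rouch\'e's theorem, each of these disjoint discs contains a root $s_j$. It satisfies $\im s_j>0$ and $r\re s_j\ge\ln(\beta/\omega_j)-\delta/2>0$. Summing over $j$, we obtain
\begin{equation*}
H\triangleq2\sum_j\re s_j\ge\frac\beta\pi\left(\int_\delta^{1-\delta}\Bigl(\ln\frac1\theta-\frac\delta2\Bigr)d\theta-o(1)\right).
\end{equation*}
The integral tends to $1$ as $\delta\to0$. So $H>1+(1-\varepsilon)\beta/\pi$ for a suitable $\delta$ and all large $r$. Fix such an $r$. By \eqref{laplace}, $Y(s_j)=0$ in every bounded run with $x(0)=0$. Since $p=0$ on $[0,r)$, this reads
\begin{equation}\label{C1}
\alpha_j\triangleq\int_0^re^{-s_jt}w(t)\,dt=-\int_r^\infty e^{-s_jt}y(t)\,dt.
\end{equation}

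\medskip\noindent\textit{II. Counting the inputs.}
We let the delays and the disturbance quantize the packets, and then use the volume argument of the data-rate theorem \cite{TM,NE}.

The real and imaginary parts of the functions $e^{-s_jt}$ are linearly independent on $[0,r)$. So the vector $\alpha=(\alpha_j)$ fills a set with nonempty interior as $w$ varies on $[0,r)$. Continue each of these disturbances as follows. Round every $\xi_k+r$ up to a multiple of $\mu_M$ to obtain $t_k$; this satisfies \eqref{delays}. For $t\ge r$ choose $w(t)$ so that $y(t)$ is $p(t)$ rounded toward zero. Then $y$ takes at most $3\bar p$ values on $[r,\infty)$. It jumps only at arrival times, which are multiples of $\mu_M$.

Let $R_0$ be the bound stated in the theorem. The number of such functions on $[r,T]$ with at most $R_0T$ jumps does not exceed
\begin{equation*}
\sum_{i\le R_0T}\frac{(T/\mu_M)^i}{i!}(3\bar p)^i\le e^T\Bigl(\frac{3\bar p}{\mu_M}\Bigr)^{R_0T}=e^{(1+(1-\varepsilon)\beta/\pi)T}.
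\end{equation*}
By \eqref{C1}, each of them confines $\alpha_j$ to a disc of radius $\bar p\,e^{-T\re s_j}/\re s_j$. So it confines $\alpha$ to a set of volume $O(e^{-HT})$ as $T\to\infty$. The union $\mathcal A_T$ of these sets has volume tending to zero.

If a run has $R<R_0$, its vector $\alpha$ belongs to $\mathcal A_T$ for all large integers $T$. Such vectors form a null set. Hence some run has $R\ge R_0$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:1}}\label{app:lem}
We count zeros on intervals of length $r$, as in the theory of discrete Lyapunov functions \cite{MPS}. The use of double zeros comes from Birkhoff interpolation \cite{AS}, which was applied to lower bounds for sums of shifted powers in \cite{GK}. The argument below is self-contained.

\medskip\noindent\textit{I. Roots.}
Let $\bar\omega=2\pi J/r\le\beta/3$ and
\begin{equation*}
\Pi=\{s:1/r<\re s<a+1,\ |\im s|<\bar\omega\}.
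\end{equation*}
For large $r$ we have $|D|\ge1$ on $\partial\Pi$. Indeed, on the left side $|D|\ge\beta/e-\beta/3-\kappa-1/r$. On the horizontal sides $|\im D|=\bar\omega$. On the right side $|s+\kappa|\ge a+\kappa+1$ and $|\beta e^{-sr}|\le a+\kappa$.

For $\omega\in[0,\bar\omega]$, the equation $|\sigma+\kappa+\ii\omega|e^{\sigma r}=\beta$ has a unique solution $\sigma(\omega)\in(1/r,a]$. It is continuous and strictly decreasing in $\omega$. The phase $\omega r+\arg(\sigma(\omega)+\kappa+\ii\omega)$ is $0$ at $\omega=0$ and exceeds $2\pi J$ at $\bar\omega$. So $\Pi$ contains roots $s_0=a,s_1,\ldots,s_J$ of $D$ with distinct real parts and with $\im s_j>0$ for $j\ge1$.

These roots generate a subspace $X_J\subset X$ of dimension $2J+1$. For $\varphi\in X_J$ and $\psi(t)=e^{-\kappa t}\varphi(t)$,
\begin{equation}\label{D1}
\dot\varphi(t)=\kappa\varphi(t)-\beta\varphi(t+r),\qquad\dot\psi(t)=-\beta e^{\kappa r}\psi(t+r).
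\end{equation}
For $\varphi\ne0$, let $\nu(T,T')$ be the number of its zeros in $(T,T')$, counted with multiplicity. After multiplication by an exponential, $\varphi$ is asymptotic in $C^1$ to its slowest component. That component is a nonzero constant or a sinusoid of frequency below $\bar\omega$. So the distant zeros are simple and more than $r/(2J)$ apart, and
\begin{equation}\label{D2}
\nu(T,T+r)\le2J\quad\text{for all large }T.
\end{equation}

\medskip\noindent\textit{II. Positivity.}
Let the points $\tau_1,\ldots,\tau_J>r$ be distinct modulo $r$. By dimension, some nonzero $\varphi\in X_J$ satisfies $\varphi(\tau_l)=\dot\varphi(\tau_l)=0$ for all $l$. We claim that $\varphi$ does not change sign on $[r,2r]$.

Take $T_0\in(r,\min\tau_l)$ with $\psi(T_0)\psi(T_0+r)\ne0$. Take $T_1>\max\tau_l+r$ that satisfies \eqref{D2} and $\psi(T_1)\dot\psi(T_1)<0$. Such a $T_1$ exists because $\psi$ is analytic, nonzero, and tends to zero. Call a point \textit{extra} if $\dot\psi$ has a multiple zero there while $\psi\ne0$.

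By \eqref{D1}, if $\tau$ is a multiple zero of $\psi$, then $\tau-r$ is either extra or again a multiple zero of $\psi$. Moving left from $\tau_l$ in steps of $r$, we therefore reach either an extra point in $(T_0,T_1)$ or a multiple zero in $(T_0,T_0+r)$. Different $\tau_l$ lead to different points. Let $J'$ of them be extra, so that $J-J'$ are multiple zeros in $(T_0,T_0+r)$.

Now count the zeros of $\dot\psi$ in $(T_0,T_1)$. A zero of $\psi$ of multiplicity $m$ contributes $m-1$. Between this zero and the next one, or $T_1$ if it is the last, $\psi\dot\psi$ passes from positive to negative. So $\dot\psi$ has an odd number of zeros there, which is at least one plus twice the number of extra points. Each extra point before the first zero of $\psi$ also contributes at least two. By \eqref{D1},
\begin{equation*}
\nu(T_0+r,T_1+r)\ge\nu(T_0,T_1)+2J'.
\end{equation*}
Cancelling the common interval and using \eqref{D2}, we get $\nu(T_0,T_0+r)\le2(J-J')$. So the $J-J'$ multiple zeros found above are the only zeros in $(T_0,T_0+r)$, and each is exactly double. Letting $T_0\downarrow r$ proves the claim.

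Choose the sign so that $\varphi\ge0$ on $[r,2r]$. Any $J$ points of $[r,\infty)$ can be approximated by points as above, and the unit sphere of $X_J$ is compact. Hence, for any such points, some nonzero $\varphi\in X_J$ vanishes at them and is nonnegative on $[r,2r]$. We apply this to the given set together with the point $r$.

\medskip\noindent\textit{III. Estimates.}
Since $\varphi(r)=0$, \eqref{D1} gives
\begin{equation*}
\dot\varphi(0)=\kappa\varphi(0)=\kappa\beta\int_0^re^{-\kappa\theta}\varphi(r+\theta)\,d\theta>0.
\end{equation*}
Scale $\varphi$ so that $\dot\varphi(0)=1$. By positivity, the function
\begin{equation*}
\Lambda(s)=\varphi(r)+\beta\int_0^re^{s(\theta-r)}\varphi(r+\theta)\,d\theta
\end{equation*}
satisfies $|\Lambda(s)|\le e^{\kappa r}/\kappa$ for $\re s\ge0$. For a single mode $\varphi(r+\theta)=e^{-\lambda\theta}$ with $D(\lambda)=0$, the same formula gives $\Lambda(s)=D(s)/(s-\lambda)$. By linearity and Cauchy's formula,
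\begin{equation*}
\varphi(t)=\frac1{2\pi\ii}\oint_{\partial\Pi}e^{-s(t-r)}\frac{\Lambda(s)}{D(s)}\,ds.
\end{equation*}
On $\partial\Pi$ we have $|D|\ge1$ and $|e^{-s(t-r)}|\le e^{(a+1)r-t/r}$ for $t\ge0$. Both $|s|$ and the length of the contour are at most $C\beta$. This yields the required bounds on $\varphi$ and $\ddot\varphi$.\hfill$\square$

\section{Proof of Theorem~\ref{th:3}}\label{app:th3}
(i) Let $\delta=\mu_Me^{-C_1r}/3$ and $T_l=2l\delta$. To a binary sequence $\epsilon=(\epsilon_l)$ we associate the run in which every packet with $\xi_k+r\in(T_{l-1},T_l]$ arrives at $T_l+\epsilon_l\delta$. These delays satisfy \eqref{delays}. Let $\Delta_l$ be the total jump of $p$ at that time. A nonzero jump requires at least one packet. By causality, $\Delta_l$ depends only on those $\epsilon_i$ with $T_i<T_l-r$. Put
\begin{equation*}
j=\Bigl\lfloor\frac{J-1}2\Bigr\rfloor,\qquad\vartheta=\frac{\delta^2e^{-C_1r}}{4r}.
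\end{equation*}

\textit{Claim.} Suppose that $\epsilon_i=0$ for $i\ge l$ and that $\Delta_l\ne0$. Then, after possibly changing $\epsilon_l$ to $1$, there is an index $l'>l$ such that at least $j$ nonzero jumps lie strictly between $l$ and $l'$, and
\begin{equation}\label{E1}
|\Delta_{l'}|e^{-T_{l'}/(2r)}\ge\vartheta|\Delta_l|e^{-T_l/(2r)}.
\end{equation}

Indeed, the runs with $\epsilon_l=0$ and $\epsilon_l=1$ have the same $\Delta_i$ for $T_i\le T_l+r$. In each run mark the first $j$ nonzero jumps after $T_l+r$, or all of them if there are fewer. By Lemma~\ref{lem:1}, we can choose $\varphi$ so that $\varphi(\cdot-T_l)$ vanishes at all marked times. Apply \eqref{moment} with this shifted function to both runs and subtract. Since $\varphi(\delta)-\varphi(0)\ge\delta-\delta^2e^{C_1r}/2\ge\delta/2$, we obtain
\begin{equation*}
\frac\delta2|\Delta_l|\le e^{C_1r}\sum|\Delta_i|e^{-(T_i-T_l)/r},
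\end{equation*}
where the sum is over the unmarked jumps after $T_l+r$ in both runs. If none of them satisfied \eqref{E1}, the right-hand side would be at most
\begin{equation*}
2e^{C_1r}\vartheta|\Delta_l|\sum_{i\ge1}e^{-i\delta/r}<2e^{C_1r}\vartheta|\Delta_l|\frac r\delta=\frac\delta2|\Delta_l|.
\end{equation*}
This contradiction proves the claim.

Start with $\epsilon\equiv0$. By \eqref{moment} with $\varphi(t)=e^{-at}$, some $\Delta_{l_0}$ is nonzero. Applying the claim repeatedly gives indices $l_0<l_1<\ldots$ and a limiting sequence $\epsilon$. By causality, later changes of $\epsilon$ do not affect the jumps already selected or counted. In the limiting run,
\begin{equation*}
|\Delta_{l_i}|\ge\vartheta^i|\Delta_{l_0}|e^{(T_{l_i}-T_{l_0})/(2r)}.
\end{equation*}
This run is bounded, so $T_{l_i}\le2ri\ln(1/\vartheta)+O(1)$ as $i\to\infty$. At least $ij$ packets are sent by time $T_{l_i}$. Hence $R\ge j/(2r\ln(1/\vartheta))$. For large $r$ we have $j\ge\beta r/40$ and $\ln(1/\vartheta)\le2(\ln(1/\mu_M)+Cr)$, which proves (i).

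(ii) Use Lemma~\ref{lem:1} to choose $\varphi$ vanishing at $t_0,\ldots,t_{J-2}$, or at all arrival times if there are fewer. Since $t_k\ge kh$ and $|\Delta_k|\le2\sup|p|$, \eqref{moment} gives
\begin{equation*}
|x(0)|\le2e^{C_1r}\sup|p|\sum_{k\ge J-1}e^{-kh/r}\le2e^{C_1r}\Bigl(1+\frac rh\Bigr)e^{-(J-1)h/r}\sup|p|.
\end{equation*}
For large $r$ we have $J-1\ge\beta r/20$ and $1+r/h\le1+\beta r\le e^{Cr}$, which proves (ii).\hfill$\square$

\end{document}
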